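\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}

\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\alldiffprec}{\mbox{\sc AllDiffPrec}\xspace}
\newcommand{\gcc}{\mbox{\sc Gcc}\xspace}
\newcommand{\gccprec}{\mbox{\sc GccPrec}\xspace}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The Global Cardinality Constraint with Precedences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study \gccprec, the conjunction of a global cardinality constraint
with strict precedences between its variables. Each value has a set of
permitted numbers of occurrences. We classify the complexity of bounds
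consistency for every fixed finite family of non-empty, ultimately
periodic sets of this kind. Ignoring the set $\{0\}$, the problem is
polynomial if the sets are all finite or all cofinite, and is NP-hard
otherwise. Both tractable cases are solved by one algorithm. It takes
$(n+d)^{O(m^2)}$ time for $n$ variables and $d$ values, when all the
sets lie in $[0,m]$ or all contain $[m,\infty)$. It extends the recent
polynomial algorithms for unit jobs on a fixed number of machines to
problems in which arbitrarily many jobs can run together, such as
meeting a fixed minimum load, respecting a fixed minimum batch size, or
minimizing the overload of a fixed number of machines.
\end{abstract}
\sloppy

\section{Introduction}

A solver can prune more by reasoning about two constraints together
than by reasoning about each in turn. The conjunction may, however, be
much harder to propagate than its parts. We would therefore like to
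know which conjunctions are tractable. Bessiere, Narodytska, Quimper
and Walsh \cite{bnqw} found an attractive one. Their \alldiffprec
constraint adds precedences $X_i<X_j$ to an \alldiff constraint, and
can be made bounds consistent in polynomial time. They proposed as
future work to replace \alldiff by the global cardinality constraint
\gcc \cite{regin}, which restricts how often each value is used.

This problem contains a well known obstacle. If each value can be used
at most $m$ times, we are scheduling unit jobs with precedences on $m$
machines. For fixed $m\geq 3$, this was one of the open problems of
Garey and Johnson \cite{gj79}. It was shown to be polynomial only in
2026, by OpenAI for $m=3$ \cite{openai} and by Jansen for every fixed
$m$ \cite{jansen}. Yet an upper bound is just one of the things a
cardinality constraint can express. We may want a value to be used at
least twice, or either never or at least five times, or an even number
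of times. In these cases nothing limits the number of jobs in a time
slot. That limit is what keeps the number of subproblems polynomial in
machine scheduling.

In this paper, we determine which cardinality restrictions can be
combined with precedences. Fix a finite family of non-empty, ultimately
periodic sets of permitted counts, and disregard values that cannot be
used at all. We prove that bounds consistency is polynomial if the sets
are all finite or all cofinite, and NP-hard in every other case. Thus
fixed upper bounds on all values are tractable, and so are fixed lower
bounds with no upper bounds. On the other hand, exempting a single
value from an \alldiffprec constraint makes it intractable.

Our main technical contribution is an algorithm that allows time slots
with arbitrarily many jobs. It follows the plan of \cite{openai}, but
our proof is self-contained. The degree of the polynomial is large, so
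the result marks the boundary of tractability and does not yet give a
practical propagator.

\section{Formal background}

We have variables $X_1,\ldots,X_n$ whose domains are subsets of
$[1,d]$. All intervals are intervals of integers, and $(a,b)$ stands
for $[a+1,b-1]$. A \emph{bound support} of a constraint is a satisfying
assignment in which each $X_i$ lies in $[\min(X_i),\max(X_i)]$. The
constraint is \emph{bounds consistent} if both bounds of each variable
occur in bound supports, and \emph{range consistent} if every value of
every domain does. We can enforce either property with $O(nd)$ tests
for the existence of a bound support per pass, and at most $nd$ passes
remove a value. Conversely, on interval domains, enforcing either
property fails exactly when there is no bound support. We therefore
assume that domains are intervals, and study satisfiability.

Given an assignment, $n_v$ is the number of variables that take the
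value $v$. Given \emph{cardinality sets}
$K_1,\ldots,K_d\subseteq\mathbb{N}=\{0,1,\ldots\}$, the \gcc constraint
requires $n_v\in K_v$ for all $v$. In the original definition the $K_v$
are intervals, but we also allow holes. A set is \emph{cofinite} if its
complement in $\mathbb{N}$ is finite. A set $K$ is \emph{ultimately
periodic} if there is $q\geq1$ such that $c\in K\iff c+q\in K$ for all
large $c$. Finite sets, cofinite sets and residue classes are examples.

Let $(Q,\prec)$ be a partial order. For $A\subseteq Q$ we write
\[
\up A=\{y\in Q \mid x\prec y \mbox{ for some } x\in A\},\qquad
\dn A=\{x\in Q \mid x\preceq y \mbox{ for some } y\in A\}.
\]
Note that the first definition is strict and the second is not. We
write $\max A$ for the set of maximal elements of $A$. A set
$A\subseteq D$ is an \emph{upset} of $D$ if $D\cap\up A\subseteq A$,
and a \emph{downset} of $D$ if $D\cap\dn A\subseteq A$. A set $A$ is
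\emph{convex} if $\up A\cap\dn A\subseteq A$. An element is
\emph{isolated} in $A$ if it is comparable to no other element of $A$.

\section{Some examples}

We give three models in which precedences meet cardinality
restrictions and a value can be shared by many variables.

\subsection{Scheduling with overflow}

Unit jobs with release times, deadlines and precedences are to be run
on $m$ machines. In any period we can rent further machines at a
uniform price. We wish to minimize the rent, which is proportional to
$\sum_v\max(0,n_v-m)$. This is a soft cardinality constraint
\cite{soft}. Deciding if the rent can be zero is the usual $m$ machine
problem.

\subsection{Keeping a team busy}

A project can draw on any number of temporary workers, but its $m$
permanent workers must have a task every day. The constraint is
$n_v\geq m$. Doing tasks early makes their successors available, but
can leave too little work for a later bottleneck.

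\subsection{Minimum batch sizes}

An oven holds any number of parts, but is only fired for at least $m$
of them. Some firings of parts must come before others. Here
$K_v=\{0\}\cup[m,\infty)$.

\section{\gccprec}

The constraint
\[
\gccprec([X_1,\ldots,X_n],E,[K_1,\ldots,K_d])
\]
holds iff $n_v\in K_v$ for every $v\in[1,d]$ and $X_i<X_j$ for every
$(i,j)\in E$. With $K_v=\{0,1\}$ for all $v$, this is \alldiffprec.
Splitting the constraint loses pruning even when there are only lower
bounds, as the following variant of an example in \cite{bnqw} shows.

\begin{example}
Let $X_1,X_2\in[1,3]$ and $X_3\in[2,4]$, with $X_1<X_3$ and $X_2<X_3$.
Suppose the only cardinality restriction is that the values 2 and 3 are
both used. Every value has a support in the \gcc constraint and in each
precedence. However, $X_3=2$ forces $X_1=X_2=1$ and leaves 3 unused.
\end{example}

Our main result is the following dichotomy.

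\begin{theorem}\label{t:dichotomy}
Let $\cK$ be a fixed finite family of non-empty, ultimately periodic
subsets of $\mathbb{N}$. Consider \gccprec constraints with $K_v\in\cK$
for all $v$.
\begin{enumerate}
\item If the members of $\cK$ other than $\{0\}$ are all finite or all
cofinite, then bounds and range consistency can be enforced in
polynomial time.
\item Otherwise, deciding if there is a bound support is NP-complete,
and enforcing bounds or range consistency is NP-hard.
\end{enumerate}
\end{theorem}

The two tractable cases are instances of one optimization problem. A
\emph{reward} is a function $g:\mathbb{N}\to\mathbb{Z}$. It
\emph{saturates at $m$} if $g(c)\leq g(m)$ for $c<m$ and $g(c)=g(m)$
for $c>m$. It need not be monotone or concave.

\begin{theorem}\label{t:opt}
Suppose we are given interval domains, precedences $E$, and rewards
$g_1,\ldots,g_d$ that saturate at $m\geq1$. With $(n+d)^{O(m^2)}$
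operations, we can find an assignment that maximizes $\sum_v g_v(n_v)$
subject to the domains and precedences, or determine that no assignment
satisfies them.
\end{theorem}

\begin{corollary}\label{c:cases}
Let $m\geq1$. For interval domains and arbitrary precedences, we can do
each of the following in $(n+d)^{O(m^2)}$ time:
\begin{enumerate}
\item decide \gccprec when every $K_v$ is contained in $[0,m]$;
\item decide \gccprec when every $K_v$ contains $[m,\infty)$;
\item minimize $\sum_v\big(\max(0,n_v-u_v)+\max(0,l_v-n_v)\big)$ when
$0\leq l_v\leq u_v\leq m$ for all $v$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\chi_v$ be the indicator function of $K_v$. In the first case,
take $g_v(c)=\min(c,m+1)+\chi_v(c)$, which saturates at $m+1$. The
total reward is at most $n+d$, with equality iff $n_v\in K_v$ for all
$v$. In the second case, take $g_v=\chi_v$ and ask for total reward
$d$. In the third, take $g_v(c)=\min(c,u_v)+\min(c,l_v)$. The quantity
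to be minimized is then $n+\sum_v l_v-\sum_v g_v(n_v)$.
\qed
\end{proof}

This gives the first part of Theorem~\ref{t:dichotomy}. We delete the
values with $K_v=\{0\}$ and renumber the others in order. Each domain
remains an interval or becomes empty. As $\cK$ is fixed, one of the
first two cases of Corollary~\ref{c:cases} applies with $m$ constant.

We prove Theorem~\ref{t:opt} in Sections~\ref{s:alg}
and~\ref{s:complete}, and the second part of Theorem~\ref{t:dichotomy}
in Section~\ref{s:hard}.

\section{Bounds consistency}\label{s:alg}

We now call variables \emph{jobs} and values \emph{slots}. We first
remove the domains. Add a chain of jobs $t_1\prec\cdots\prec t_d$,
which forces $t_v$ into slot $v$. For a job $x$ with domain $[l,u]$,
add $t_{l-1}\prec x$ if $l>1$, and $x\prec t_{u+1}$ if $u<d$. If the
precedences contain a cycle, there is no solution. Otherwise their
transitive closure is a partial order $P$. We replace $g_v(c)$ by
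$g_v(\max(0,c-1))$, and $m$ by $m+1$.

Let $Q$ consist of $P$ together with $|P|$ new isolated jobs
$e_1,\ldots,e_{|P|}$, and let $N=|Q|$. Fix a bijection
$\rk:Q\to[1,N]$ that increases along $\prec$ and has $\rk(e_k)=k$. The
operators $\up$ and $\dn$ always refer to $Q$.

A \emph{subproblem} $(J,I)$ consists of a set $J\subseteq Q$ and a
possibly empty interval $I\subseteq[1,d]$. A \emph{schedule} for it is
a map $\sigma:J\to I$ with $\sigma(x)<\sigma(y)$ whenever $x\prec y$.
Its reward is $\sum_{z\in I}g_z(|\sigma^{-1}(z)|)$. Let $\opt(J,I)$ be
the largest reward, or $-\infty$ if there is no schedule. We want
$\opt(P,[1,d])$.

The algorithm is a dynamic program over a family of sets of jobs that
we build in four steps. A \emph{formula} combines its leaves using
$\cup$, $\cap$ and $\setminus$.
\begin{itemize}
\item An \emph{atom} is a singleton, the set of jobs whose rank lies in
a given interval, or the set of strict or weak predecessors or
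successors of one job.
\item A \emph{short set} is given by a formula with at most $11m$
leaves, each an atom.
\item A \emph{peeled set} is obtained from a short set by removing all
maximal elements zero or more times (peeling \emph{from the top}), or
by removing all minimal elements zero or more times.
\item A set has \emph{complexity} at most $k$ if it is given by a
formula with at most $k$ leaves, each a peeled set. The family $\cF$
consists of the sets of complexity at most $36m$.
\end{itemize}
There are $O(N^2)$ atoms, and $N^{O(m)}$ short sets and peeled sets.
Hence we can list $\cF$ in $N^{O(m^2)}$ time.

We compute a number $\val(J,I)$ for each $J\in\cF$ and each interval
$I$, in order of increasing $|I|$. If $I$ is empty, it is $0$ for
$J=\emptyset$ and $-\infty$ otherwise. If $I=[s,t]$ is not empty, we
apply two rules in turn.
\begin{description}
\item[Split.] Let $\val'(J,I)$ be the maximum of
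\[
\val(J_1,[s,z-1])+g_z(|S|)+\val(J_2,[z+1,t])
\]
over all $z\in I$ and all partitions of $J$ into $J_1,S,J_2$ such that
$J_1,J_2\in\cF$, $J_1$ is a downset of $J$, $J_2$ is an upset of $J$,
and $S$ is an antichain. Parts may be empty. The maximum over no
choices is $-\infty$.
\item[Rename.] Write $J\approx J'$ if $|J|=|J'|$ and the two sets have
the same non-isolated elements. Let $\val(J,I)$ be the maximum of
$\val'(J',I)$ over all $J'\in\cF$ with $J'\approx J$.
\end{description}
The set $S$ is determined by $J$, $J_1$ and $J_2$, so it can be of any
size. The table takes $N^{O(m^2)}$ operations to fill.

A split concatenates schedules without violating a precedence, and
$J\approx J'$ implies that $J$ and $J'$ are isomorphic. So every finite
entry is the reward of a schedule, which we can recover by tracing back
through the table. In particular, $\val\leq\opt$. We say that $(J,I)$
is \emph{solved} if $J\in\cF$ and $\val(J,I)=\opt(J,I)$.

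\begin{lemma}\label{l:join}
Let $\sigma$ be an optimal schedule of some subproblem. Suppose it puts
the set $W\in\cF$ in the slots $(a,b)$, and let $z\in(a,b)$. Let $W_1$
and $W_2$ be the sets it puts in $(a,z)$ and $(z,b)$. If $(W_1,(a,z))$
and $(W_2,(z,b))$ are solved, then so is $(W,(a,b))$.
\end{lemma}
\begin{proof}
Any schedule of $(W,(a,b))$ can replace the restriction of $\sigma$ to
$W$, so this restriction is optimal. Splitting $W$ at $z$ into $W_1$,
$\sigma^{-1}(z)$ and $W_2$ gives at least its reward.
\qed
\end{proof}

\section{Completeness of the algorithm}\label{s:complete}

A subproblem $(J,I)$ is a \emph{forward root} if it has a schedule, $J$
is convex, $|J|\leq|P|$, $J$ has complexity at most $16m$, and $J$ is
an upset of some short set. A \emph{backward root} is defined in the
same way, except that $J$ is a downset of some short set. Since $P$ is
an atom, $(P,[1,d])$ is a root whenever it has a schedule.
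Theorem~\ref{t:opt} therefore follows from the next result.

\begin{theorem}\label{t:roots}
Every root is solved.
\end{theorem}

The proof occupies this section, and is by induction on $|I|$. The case
of empty $I$ is trivial. Reversing the order, the ranks and the slots
preserves $\cF$ and the two rules, and exchanges the two kinds of root.
So we fix a forward root $(J,I)$, where $J$ is an upset of the short
set $D_1$, and assume that all roots with shorter intervals are solved.

We shall cut an optimal schedule into pieces, rearrange each piece
except the last, and cut again. Each piece will be the intersection of
$J$ with a set of complexity $O(m)$, however many cuts have been made.
The last piece, which we call the tail, will have a description that
does not mention $J$, and will give a backward root.

\subsection{Heavy slots}

Among the optimal schedules of $(J,I)$, take one that maximizes
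$\sum_{x\in J}\sigma(x)$. Let $\Sigma$ be the set of all schedules of
$(J,I)$ with the same number of jobs in each slot as this one. Both the
reward and the sum depend only on these numbers. Every member of
$\Sigma$ is therefore optimal and maximizes the sum.

A slot is \emph{heavy} if it holds at least $2m$ jobs, and \emph{light}
otherwise. We regard $\min I-1$ as an empty light slot. Consider a
schedule $\sigma\in\Sigma$. A job $x\in J$ is \emph{open at $z$} if
$\sigma(x)<z$ and no successor of $x$ in $J$ lies in a slot up to and
including $z$. Let $S_z$ be the set of jobs in slot $z$. Let $O_z$ be
the set of jobs that lie in heavy slots and are open at $z$, and put
$C_z=S_z\cup O_z$.

\begin{lemma}\label{l:open}
For every $\sigma\in\Sigma$ and $z\in I$, we have $|O_z|<m$. If $z$ is
heavy then $O_z=\emptyset$. If $z$ is light then $|C_z|\leq 3m-2$.
\end{lemma}
\begin{proof}
The jobs open at $z$ are incomparable with each other and with $S_z$,
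and moving any of them to $z$ gives a schedule. If $|O_z|\geq m$, move
$m$ jobs of $O_z$ to $z$. If $z$ is heavy and $O_z\neq\emptyset$, move
one. In both cases, every slot that changes ends with at least $m$
jobs, and so earns its largest possible reward. The new schedule is
optimal and has a larger sum, a contradiction. For light $z$ we get
$|C_z|\leq(2m-1)+(m-1)$.
\qed
\end{proof}

This is our only use of saturation. It is important that the lemma
holds throughout $\Sigma$, as we shall rearrange the jobs many times.

\subsection{Stages}

The rearrangements are guided by distinct integer \emph{keys} on the
jobs of $J$. Given a schedule and keys, a slot $z$ is
\emph{$\theta$-good} if no job that lies in a light slot and has key at
least $\theta$ is open at $z$. This depends only on the slots up to $z$
and the keys of their jobs. A $\theta$-good slot is also good for all
larger thresholds.

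We build a tree of \emph{stages}. When discussing a stage at depth $i$,
we call it stage $i$, and call its ancestors stages $1,\ldots,i-1$.
Stage $i$ receives a schedule $\sigma_{i-1}\in\Sigma$ and keys
$\kappa_{i-1}$ from its parent. It has two boundaries $a_i<b_i$ and an
integer threshold $1\leq\theta_i\leq(i-1)N+1$. From parent to child,
the left boundary and the threshold never decrease, and the right
boundary strictly decreases. Let $W_i$ be the set of jobs in
$(a_i,b_i)$. With respect to $\sigma_{i-1}$ and $\kappa_{i-1}$, every
stage satisfies:
\begin{description}
\item[Left condition.] The slot $a_i$ is light and $\theta_i$-good.
Every job of $W_i$ with key below $\theta_i$ is in $\up S_{a_i}$.
\end{description}
In addition, the stage is of one of two types.
\begin{description}
\item[Layered.] It has a set $D_i$, peeled from the top, such that
$W_i$ is an upset of $D_i$ and all jobs of $D_i\cap J$ lie before
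$b_i$. We put $Y_i=D_i\setminus\max D_i$.
\item[Pinned.] The slot $b_i$ is in $I$ and is light. The stage has a
set $B_i\supseteq S_{b_i}$ of at most $3m$ jobs in slots up to $b_i$,
such that every job of $W_i$ with key at least $\theta_i$ is in
$\dn B_i$. Moreover, no set $A$ of at most $4m$ jobs in slots up to
$b_i$ has $W_i\subseteq\dn A$. We put $Y_i=\dn B_i\setminus S_{b_i}$.
\end{description}
In both types, $Y_i$ is a peeled set and the jobs of $Y_i\cap J$ lie
before $b_i$. Stage 1 is layered, with $(a_1,b_1)=I$, $\theta_1=1$ and
the set $D_1$. It receives any $\sigma_0\in\Sigma$ and the keys
$\kappa_0=\rk$.

Stage $i$ first \emph{raises} the jobs of $R_i=W_i\setminus Y_i$. That
is, it sets $\kappa_i(x)=iN+\rk(x)$ for $x\in R_i$, and
$\kappa_i(x)=\kappa_{i-1}(x)$ for all other jobs. The conditions above
give
\begin{equation}\label{e:raised}
R_i=\begin{cases}
\max W_i & \mbox{if the stage is layered,}\\
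W_i\setminus\dn B_i=W_i\cap(\up S_{a_i}\setminus\dn B_i)
 & \mbox{if it is pinned.}
\end{cases}
\end{equation}
The stage then \emph{rearranges} $W_i$. Among the schedules in $\Sigma$
that agree with $\sigma_{i-1}$ outside $(a_i,b_i)$, it chooses
$\sigma_i$ to minimize lexicographically the vector
\[
\Big(\sum_{x\in S_z}\kappa_i(x)\Big)_{z\in I},
\]
in which earlier slots come first.

Keys never decrease. Stage $j$ and its descendants change slots and
keys only inside $(a_j,b_j)$. So $W_j$, $S_{a_j}$ and the set of jobs
before $b_j$ are the same in all of their schedules.
By~\eqref{e:raised}, $R_j$ is an upset of $W_j$. Hence
\begin{equation}\label{e:upward}
\mbox{if $x\in R_j$, $x\prec y\in J$, and $y$ lies before $b_j$, then
$y\in R_j$.}
\end{equation}
It follows that $\kappa_i$ increases along $\prec$ on the jobs before
$b_i$.

\subsection{Cutting a stage}

In this subsection, slots and keys refer to $\sigma_i$ and $\kappa_i$.
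Put $\theta^*=iN+1$. The jobs with key at least $\theta^*$ are exactly
those of $R_i$. For $\theta\in[\theta_i,\theta^*]$, let $z(\theta)$ be
the last $\theta$-good slot in $[a_i,b_i-1]$. It exists by the left
condition, and is non-decreasing in $\theta$.

\begin{lemma}\label{l:cut}
Let $\theta\in[\theta_i,\theta^*]$ and $z=z(\theta)$.
\begin{enumerate}
\item If $s<b_i$ is $\theta$-good, then every job with key at least
$\theta$ in a slot up to $s$ is in $\dn C_s$.
\item Every job with key below $\theta$ in $(z,b_i)$ is in $\up S_z$.
\item If $z$ is heavy, then the stage is layered, $z=b_i-1$ and
$S_z=R_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Given such a job $x$, take $x'\succeq x$ maximal among the jobs in
slots up to $s$. Its key is at least $\theta$. Either $x'\in S_s$, or
$x'$ is open at $s$. In the latter case it lies in a heavy slot because
$s$ is good, so $x'\in O_s$.

2. Suppose not, and let $y$ be a counterexample in the earliest
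possible slot $s$. The job $y$ has no predecessor in $S_z$. A
predecessor in $(z,s)$ would be an earlier counterexample. So all
predecessors of $y$ in $J$ lie before $z$.

As $s$ is not $\theta$-good, some job $x$ with key at least $\theta$
lies in a light slot and is open at $s$. If $x$ were before $z$, it
would be open at $z$, which is $\theta$-good. So
$z\leq\sigma_i(x)<s$. Exchanging $x$ and $y$ therefore gives a schedule
$\sigma'\in\Sigma$.

If $\sigma_i(x)>a_i$, then $\sigma'$ contradicts the choice of
$\sigma_i$. Otherwise $x$ is in slot $a_i$, and $a_i\in I$. Let $j<i$
be the last stage with $a_i\in(a_j,b_j)$. Stages $j+1,\ldots,i$ all
have left boundary $a_i$. Hence $\sigma_i$ and $\sigma_j$ agree on the
slots up to $a_i$, and
\[
\kappa_j(y)\leq\kappa_i(y)<\theta\leq\kappa_i(x)=\kappa_j(x).
\]
Now $\sigma'$ agrees with $\sigma_{j-1}$ outside $(a_j,b_j)$. It agrees
with $\sigma_j$ before $a_i$, and has a smaller sum of
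$\kappa_j$-keys in slot $a_i$. This contradicts the choice of
$\sigma_j$.

3. Suppose $z+1\in I$ is not $\theta$-good. A job that witnesses this
cannot lie before $z$, as it would then be open at $z$. So it lies in
$z$, and $z$ is light. Hence, if $z$ is heavy, then $z=b_i-1$, and
$b_i$ is either outside $I$ or $\theta$-good.

We show that this cannot happen in a pinned stage. There $b_i\in I$, so
suppose that $b_i$ is $\theta$-good. Let $x\in R_i$, and take
$x'\succeq x$ maximal among the jobs in slots up to $b_i$. Since
$x\notin\dn B_i$ and $S_{b_i}\subseteq B_i$, the job $x'$ lies before
$b_i$. It is open at $b_i$, and is in $R_i$ by~\eqref{e:upward}. Its
key is thus at least $\theta$, so $x'\in O_{b_i}$. We conclude that
$W_i\subseteq\dn(B_i\cup O_{b_i})$. By Lemma~\ref{l:open},
$|B_i\cup O_{b_i}|\leq4m$, contrary to the definition of a pinned
stage.

So the stage is layered and $R_i=\max W_i$. As $z$ is the last slot of
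$(a_i,b_i)$, we have $S_z\subseteq\max W_i$. Lemma~\ref{l:open} gives
$C_z=S_z$, so part 1 gives $\max W_i\subseteq\dn S_z$. Hence
$S_z=R_i$.
\qed
\end{proof}

Put $z_0=a_i$, and let $z_1<\cdots<z_r$ be the values of $z(\theta)$
that exceed $a_i$. Thus $z_r=z(\theta^*)$, and $r$ may be 0. The
\emph{tail} of the stage is the subproblem in $(z_r,b_i)$. Each
interval $(a',b')=(z_{k-1},z_k)$, $1\leq k\leq r$, becomes a child
stage, as follows. We write $W'$ for its set of jobs.

Let $\theta'$ be the least member of $[\theta_i,\theta^*]$ with
$z(\theta')=b'$. The threshold of the child is
$\theta=\max(\theta_i,\theta'-1)$. If $\theta'>\theta_i$, then
$a'=z(\theta)$, and the left condition follows from parts 2 and 3 of
Lemma~\ref{l:cut}. If $\theta'=\theta_i$, then $a'=a_i$, and the left
condition is inherited because keys have not decreased. It remains to
give the child a type.

\smallskip\noindent
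\textbf{Case 1.} Suppose $b'$ is light. Let $B'$ consist of $C_{b'}$,
together with the job of key $\theta'-1$ if there is one in a slot up
to $b'$. Then $|B'|\leq3m$. By part 1 of Lemma~\ref{l:cut}, every job
of $W'$ with key at least $\theta$ is in $\dn B'$.

Suppose some set $A$ of at most $4m$ jobs in slots up to $b'$ has
$W'\subseteq\dn A$. Then the child is layered, with
$D_{i+1}=\dn A\setminus S_{b'}$. This set is short, and its jobs in $J$
lie before $b'$. If $x\in W'$ and $x\prec y\in D_{i+1}$, then $y\in J$
by convexity, and so $y\in W'$. If there is no such $A$, the child is
pinned, with $B_{i+1}=B'$.

\smallskip\noindent
\textbf{Case 2.} Suppose $b'$ is heavy. By part 3 of
Lemma~\ref{l:cut}, stage $i$ is layered, $b'=b_i-1$ and $S_{b'}=R_i$.
The child is layered, with $D_{i+1}=Y_i$. This set contains $W'$ and is
disjoint from $S_{b'}$, so its jobs in $J$ lie before $b'$. Since $W_i$
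is an upset of $D_i$, the set $W'$ is an upset of $Y_i$.

\smallskip
Each child has a shorter interval than its parent, so the tree of
stages is finite. Note that we cut at a heavy slot only when its jobs
are the whole top layer of the stage. We never have to list them.

\subsection{Describing the pieces}

A set has \emph{relative complexity} at most $k$ if it equals
$J\cap\Phi$ for some $\Phi$ of complexity at most $k$. The keys depend
on all ancestors of a stage, and there can be many of these. The next
lemma shows that at most two of them matter below any one job.

\begin{lemma}\label{l:cone}
Let $i\geq2$ and $\theta\geq\theta_i$. Let $p$ be a job that
$\sigma_{i-1}$ puts in a slot up to $b_i$. Then
$\{x\in J\mid x\preceq p,\ \kappa_{i-1}(x)\geq\theta\}$ is the
intersection of $J$ with a short set.
\end{lemma}
\begin{proof}
We add or omit $p$ itself using one atom, and consider the jobs
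$x\prec p$ of $J$. Write $\theta=qN+\rho$ with $1\leq\rho\leq N$, and
put $R_0=J$. Then $\kappa_{i-1}(x)\geq\theta$ iff
\begin{itemize}
\item $x\in R_j$ for some $j$ with $q<j<i$, or
\item $q<i$, $x\in R_q$ and $\rk(x)\geq\rho$.
\end{itemize}
For $1\leq j<i$, the job $p$ lies before $b_j$. So by~\eqref{e:upward},
$x\in R_j$ implies $p\in R_j$. Stage $j$ is then pinned, because a
layered stage raises an antichain. Thus, apart from $R_0$, we need only
consider pinned stages that raise $p$.

At most one such stage $j$ has $q<j<i$. For suppose that $j<j'$ were
two. Then
\[
\kappa_{j'-1}(p)>jN\geq\theta\geq\theta_i\geq\theta_{j'}.
\]
Hence $p\in\dn B_{j'}$, and stage $j'$ does not raise $p$.

Finally, let $j<i$ be pinned. The job $x$ lies before $b_j$, so it is
in $W_j$ whenever it is in $\up S_{a_j}$. By~\eqref{e:raised},
$x\in R_j$ iff $x\in\up S_{a_j}\setminus\dn B_j$. This set needs at
most $5m-1$ atoms. We use at most two such sets, one for a stage after
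$q$ and one for $q$. With the atoms for $p$, its strict predecessors
and the rank condition, the total is at most $10m+1\leq11m$.
\qed
\end{proof}

\begin{lemma}\label{l:low}
For every stage $i$ and every $\theta\geq\theta_i$, the set
$L_i(\theta)=\{x\in J\cap Y_i\mid\kappa_i(x)<\theta\}$ has relative
complexity at most $4m+1$.
\end{lemma}
\begin{proof}
Stage $i$ raises no job of $Y_i$. If it is pinned, then $i\geq2$ and
$Y_i\subseteq\dn B_i$. We subtract from $Y_i$ the sets given by
Lemma~\ref{l:cone} for $p\in B_i$.

Suppose it is layered. Let $h\leq i$ be the last stage that was not
created by Case 2. Stages $h,\ldots,i$ are layered, and
$Y_i\subseteq\cdots\subseteq Y_h\subseteq D_h$. None of them raises a
job of $Y_i$, so $\kappa_i=\kappa_{h-1}$ on $J\cap Y_i$. If $h=1$,
these keys are ranks, and we intersect $Y_i$ with one atom. Otherwise
stage $h$ was created by Case 1, and $D_h\subseteq\dn A$ for a set $A$
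of at most $4m$ jobs in slots up to $b_h$. Since $\theta\geq\theta_h$,
we can apply Lemma~\ref{l:cone} to stage $h$ and each $p\in A$, and
subtract the resulting sets from $Y_i$.
\qed
\end{proof}

\begin{lemma}\label{l:describe}
For every stage $i$, the set $W_i$ has relative complexity at most
$13m$. For $0\leq k\leq r$, the set of jobs that $\sigma_i$ puts in
$(z_k,b_i)$ belongs to $\cF$.
\end{lemma}
\begin{proof}
We have $W_1=J$. Consider a child of stage $i$, with interval
$(a',b')$, threshold $\theta$ and jobs $W'$. We describe $W'$ without
using a description of $W_i$. Since $\theta\leq\theta^*$, all jobs of
$W_i$ with key below $\theta$ are in $L_i(\theta)$. All jobs of
$L_i(\theta)$ lie before $b_i$.

In Case 1, the jobs of $W'$ with key below $\theta$ form the set
\[
L_i(\theta)\cap\big(\up S_{a'}\setminus(S_{b'}\cup\up S_{b'})\big).
\]
They belong to it by the left condition of the child. Conversely, a job
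in this set lies in $(a',b_i)$ and is not in slot $b'$. It is not after
$b'$, by part 2 of Lemma~\ref{l:cut} for $\theta'\geq\theta$. The other
jobs of $W'$ form the set
\[
\{x\in J\cap\dn B'\mid\kappa_i(x)\geq\theta\}
\setminus(S_{b'}\cup\dn C_{a'}).
\]
They belong to it by the choice of $B'$. Conversely, a job in this set
lies before $b'$. It lies after the $\theta$-good slot $a'$, by part 1
of Lemma~\ref{l:cut}. We apply Lemma~\ref{l:low} to the first set. For
the second, we apply Lemma~\ref{l:cone} to the child and each
$p\in B'$. The relative complexity of $W'$ is at most
$(4m+2)+(3m+1)\leq13m$.

In Case 2, $J\cap Y_i$ contains $W'$ and lies before $b'$. The same
reasoning at $a'$ gives
\[
W'=\big(L_i(\theta)\cap\up S_{a'}\big)\cup
\big((J\cap Y_i)\setminus(L_i(\theta)\cup\dn C_{a'})\big).
\]
This has relative complexity at most $8m+5\leq13m$.

We turn to the second claim. For $k=0$ the set is $W_i$. If $z_k$ is
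heavy, the set is empty. Otherwise $z_k=z(\theta)$ is light for some
$\theta$, and by Lemma~\ref{l:cut} the set is
\[
W_i\setminus\big((L_i(\theta)\setminus\up S_{z_k})\cup\dn C_{z_k}\big).
\]
In all cases the relative complexity is at most $17m+3\leq20m$. As $J$
has complexity at most $16m$, the set is in $\cF$.
\qed
\end{proof}

\subsection{The tail}

\begin{lemma}\label{l:tail}
The tail of every stage is solved.
\end{lemma}
\begin{proof}
Let $c=z_r=z(\theta^*)$, and let $T$ be the set of jobs in $(c,b_i)$.
If $c$ is heavy, this interval is empty and we are done. So suppose $c$
is light. The interval is shorter than $I$. This is clear for $i\geq2$.
For $i=1$, no job is open at $\min I$, so $c\geq\min I$. The set $T$ is
convex, and is in $\cF$ by Lemma~\ref{l:describe}. By
Lemma~\ref{l:cut},
\begin{equation}\label{e:tail}
T=(W_i\cap\up S_c)\cup(R_i\setminus\dn C_c).
\end{equation}

Write $W_i=J\cap\Phi$, where $\Phi$ has complexity at most $13m$. Let
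$U$ be any short subset of $\up(S_{a_i}\cup S_c)$. We make two
observations. First, every job of $U$ has a predecessor in $J$, and $J$
is an upset of $D_1$. Hence
\[
W_i\cap U=D_1\cap\Phi\cap U,
\]
which has complexity at most $13m+2$. Second, $W_i\cap U$ is a downset
of $U$. Indeed, if $x\in U$ and $x\prec y\in W_i$, then $x\in J$ by
convexity, and $x$ lies after $a_i$ and before $y$.

If the stage is pinned, take
$U=\up S_c\cup(\up S_{a_i}\setminus\dn(B_i\cup C_c))$. This needs at
most $10m$ atoms. By~\eqref{e:raised} and~\eqref{e:tail},
$T=W_i\cap U$. So the tail is a backward root, and is solved by
induction.

If the stage is layered, take $U=\up S_c$, and let $F=T\setminus U$.
By~\eqref{e:tail}, $F\subseteq\max W_i$. A job of $F$ thus has no
successor in $T$. It has no predecessor in $F$, which is an antichain,
and none in $U$, or it would itself be in $U$. So the jobs of $F$ are
isolated in $T$. Let $G=\{e_1,\ldots,e_{|F|}\}$. This is an atom
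disjoint from $U$. Put $T'=(W_i\cap U)\cup G$. Then $T'\approx T$, and
$T'$ is convex. It has complexity at most $13m+3\leq16m$, and is a
downset of the short set $U\cup G$. Hence $(T',(c,b_i))$ is a backward
root, and is solved by induction. The Rename rule gives $T$ and $T'$
the same value, so the tail is solved.
\qed
\end{proof}

We can now finish the proof of Theorem~\ref{t:roots}. We show that
$(W_i,(a_i,b_i))$ is solved for every stage, working upwards from the
leaves of the tree. In the optimal schedule $\sigma_i$, the subproblem
in $(z_r,b_i)$ is solved by Lemma~\ref{l:tail}. Suppose the subproblem
in $(z_k,b_i)$ is solved, where $k\geq1$. The one in $(z_{k-1},z_k)$
belongs to a child, so is also solved. By Lemmas~\ref{l:describe}
and~\ref{l:join}, the subproblem in $(z_{k-1},b_i)$ is solved. We
continue until we reach $z_0=a_i$. For stage 1, the conclusion is that
$(J,I)$ is solved. This proves Theorems~\ref{t:roots} and~\ref{t:opt}.
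\qed

\section{Intractable cardinality sets}\label{s:hard}

Suppose that $\cK$ does not fall under the first part of
Theorem~\ref{t:dichotomy}. Then either it contains both a cofinite set
and a finite set other than $\{0\}$, or it contains a set that is
neither finite nor cofinite. Membership in NP is immediate, so the next
two lemmas complete the proof of the theorem.

Both are reductions from {\sc Clique}, in the tradition of Lenstra and
Rinnooy Kan \cite{lrk}. We are given a simple graph with $\nu$ vertices
and $\mu$ edges, and an integer $k$. Put $\ell=k(k-1)/2$. We may assume
that $2\leq k<\nu$ and $\ell\leq\mu$. There is a clique of size $k$ iff
some set of at most $k$ vertices spans at least $\ell$ edges. To
\emph{pad} a value $v$ by $c$ is to add $c$ variables with domain
$\{v\}$.

\begin{lemma}
Let $F$ be a finite set with largest element $u\geq1$, and let $K$ be
cofinite. Deciding if \gccprec has a bound support is NP-hard when one
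value has cardinality set $K$ and all others have $F$.
\end{lemma}
\begin{proof}
Let $d=k+1+\mu-\ell$. Give the value $k+1$ the set $K$, and pad it so
that any number of further variables is permitted. Give every other
value the set $F$, and pad it by $u-1$. One further variable is then
permitted there, and two or more are not.

Each vertex has a variable with domain $[1,k+1]$. Each edge has a
variable with domain $[k+1,d]$, which must exceed the variables of both
its endpoints.

In a solution, at most $\mu-\ell$ edge variables exceed $k+1$, so at
least $\ell$ equal $k+1$. Their endpoints take values in $[1,k]$, which
at most $k$ vertices can do. So there is a clique. Conversely, given a
clique, we assign $1,\ldots,k$ to its vertices. We assign $k+1$ to its
edges and to the other vertices, and $k+2,\ldots,d$ to the other edges.
\qed
\end{proof}

Taking $F=\{0,1\}$ and $K=\mathbb{N}$ gives the claim in the
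introduction about exempting one value from \alldiffprec.

\begin{lemma}
Let $K$ be ultimately periodic, and neither finite nor cofinite.
Deciding if \gccprec has a bound support is NP-hard when every value
has cardinality set $K$.
\end{lemma}
\begin{proof}
There is an integer $c>\nu+\mu$ with $c-1\in K$ and $c\notin K$. By
periodicity, we can find one with $c=\nu+\mu+O(1)$. Let $a=\nu-k$ and
$d=a+1+\ell$.

Each vertex has a strictly increasing chain of $a$ variables with
domain $[1,a+1]$. Each edge has a strictly increasing chain of $\ell$
variables with domain $[a+1,d]$. Every chain therefore omits exactly
one value of its domain. The first variable of an edge must exceed the
last variable of each of its endpoints. We pad each value below $a+1$
by $c-\nu$, each value above $a+1$ by $c-\mu$, and $a+1$ itself by
$c-1-a-\ell$.

Consider a solution. No value is used exactly $c$ times, so each value
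in $[1,a]$ is omitted by some vertex chain. These $a$ different chains
end at $a+1$. Hence at most $k$ vertex chains end before $a+1$.
Similarly, each value in $[a+2,d]$ is omitted by some edge chain, so at
least $\ell$ edge chains start at $a+1$. The chains of their endpoints
end before $a+1$. So there is a clique.

Conversely, suppose there is a clique. Its vertices omit $a+1$, and the
other $a$ vertices omit distinct values in $[1,a]$. Its edges omit
distinct values in $[a+2,d]$, and the other edges omit $a+1$. All
precedences hold, and every value is used $c-1$ times.
\qed
\end{proof}

Periodicity is needed here only to keep $c$ small. The lemma applies,
for instance, when every value must be used an even number of times.

The parameter $m$ in the tractable cases cannot be left unbounded
unless P${}={}$NP. Scheduling unit jobs with precedences is NP-hard
when the number of machines is part of the input \cite{ullman}. It is
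also W[2]-hard with this number as parameter \cite{bf}, so we do not
expect an exponent independent of $m$. The same holds for lower bounds
alone. If we add unconstrained variables until $n=md$, then requiring
$n_v\leq m$ for all $v$ is equivalent to requiring $n_v\geq m$ for all
$v$.

\section{Other related work}

R\'egin gave a domain consistency algorithm for \gcc with interval
cardinality sets \cite{regin}. Faster algorithms enforce bounds
consistency \cite{quimper03,kt}. With holes in both the domains and the
cardinality sets, the constraint is NP-hard \cite{quimper04}. It
remains polynomial if no hole in a cardinality set is longer than one,
by the general factor theorem of Cornu\'ejols \cite{cornuejols}.
Theorem~\ref{t:dichotomy} draws a quite different line. Parity
restrictions become hard, whilst the holes of a fixed finite or
cofinite set do no harm. Domain consistency is already NP-hard for
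\alldiffprec \cite{bnqw}.

Garey and Johnson solved the two machine problem with unit jobs,
precedences and time windows \cite{gj77}. For more machines, Dolev and
Warmuth \cite{dw} used exchanges to find a slot whose successors
determine the jobs that follow it. Nederlof, Swennenhuis and
W\c{e}grzycki \cite{nsw} developed this into a subexponential
algorithm. Our Rename rule uses their idea of remembering only the
number of interchangeable sinks.

The closest work is the three machine algorithm of OpenAI
\cite{openai}, and Jansen's algorithm for any fixed number of machines
\cite{jansen}. We owe to \cite{openai} the plan of a dynamic program
over intervals whose job sets have bounded descriptions, with global
conditions at the boundaries and a simplification of inherited
information. In our proof, these appear as cuts at thresholds, the
alternation of forward and backward roots, the left condition and
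Lemma~\ref{l:cone}. We claim no novelty for these ideas, nor for the
tractability of a fixed upper bound on all values. To our knowledge,
the treatment of slots of unbounded size is new. It comprises
saturating rewards, Lemma~\ref{l:open}, part 3 of Lemma~\ref{l:cut} and
the peeling of heavy slots. So too are the resulting algorithms for
cofinite and soft cardinality constraints, and the dichotomy.

\section{Conclusions}

We have classified the complexity of combining a global cardinality
constraint with strict precedences. For a fixed finite family of
non-empty, ultimately periodic cardinality sets, and ignoring $\{0\}$,
bounds consistency is polynomial if the sets are all finite or all
cofinite, and NP-hard otherwise. The two tractable cases have a common
explanation. Each can be expressed by rewards that reach their maximum
once a value has been used a fixed number of times.

Several questions remain. We have not tried to optimize the exponent,
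and do not know how far it can be reduced for saturating rewards. Small
cases, such as requiring every value to be used once or twice, may have
propagators fast enough for a solver. We also do not know whether the
tractable cases have polynomial size decompositions, as \alldiffprec
does. Finally, it would be interesting to extend the dichotomy from
cardinality sets to arbitrary costs on the number of occurrences.

\end{document}
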